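\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\OO}{\mathfrak{O}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{The Price of a Reference Dose: Minimax R-learning\\ with Continuous Treatments in Deep Compositional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a binary treatment, the R-learner turns effect estimation into regression, and so inherits the convergence rates of deep neural networks. For a continuous treatment, the R-loss determines the effect only up to a function of the covariates, which must be recovered at a single reference dose. We study what this step costs in deep compositional models. When the dose is an argument of every layer from some point on, we find the minimax exponent for every architecture and all orders of smoothness at least one. It equals the regression exponent if those layers have smoothness at least two, and can be strictly worse otherwise. A dyadic R-learner built from ReLU networks attains it adaptively, up to logarithmic factors, under $n^{-1/4}$ nuisance rates. In the usual hierarchical composition model, where the dose is an ordinary input, the regression rate is unattainable at every order of smoothness at least one. Components of $p\ge2$ variables behave as if they had more than $p+1/2$, and our bounds close in on $p+1$ as $p$ grows. These exponents are tied to point--line incidence geometry. For a Lipschitz function of two indices that move linearly with the dose, the minimax risk is $n^{-4/9+o(1)}$.
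\end{abstract}

\section{Introduction}
Many decisions in medicine and public policy concern how much of a treatment to give, and the answer differs between individuals. Let $X$ be covariates, $T$ a dose, and $Y^{(t)}$ the potential outcome at dose $t$. The conditional average treatment effect relative to the reference dose $t=0$ is
\[
\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).
\]
For a binary treatment, the R-learner of Nie and Wager (2021), built on the residualization of Robinson (1988), supplies a loss whose excess risk is equivalent to the squared error in $\tau$. Regression guarantees therefore carry over to effect estimation; see also Foster and Syrgkanis (2023). A central guarantee of this kind is that deep networks escape the curse of dimensionality when the target is a composition of simple functions (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Minimax theory for binary treatments in H\"older models is well developed (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). For continuous treatments, most rate results concern the population-averaged curve (Kennedy et al., 2017; Bonvini and Kennedy, 2022; Kim and Wang, 2026), although deep networks are widely used for the conditional effect (Schwab et al., 2020; Kaddour et al., 2021; Nie et al., 2021).

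Zhang, Kong and Yang (2022) identified what changes when the treatment is continuous. The R-loss is then minimized by $\tau(x,t)+s(x)$ for every $s$, so they follow the minimization with a zero-constraining operator, which subtracts the value at $t=0$. They analysed a B-spline implementation, and left the theory for other learners, including deep networks, to future work.

In this article we ask whether the rates of deep learning survive this second step, for any estimator at all. Theorem~\ref{thm:main} gives the exact exponent for compositions in which the dose is supplied to all the upper layers. It shows that the second step is sometimes free, and that otherwise the difficulty of two different components adds up. The exponent is attained by a new learner, which splits the zero-constraining operator into dyadic bands and fits a separate network to each. Theorem~\ref{thm:hcm} shows that in the usual hierarchical composition model the second step always costs a power of $n$. Theorem~\ref{thm:plane} exhibits a simple model whose effective dimension is exactly $5/2$.

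The closest earlier result we know is that of Juditsky, Lepski and Tsybakov (2009), who studied sup-norm estimation of a composition of two functions with a scalar link. The two-component exponent in Theorem~\ref{thm:main} has the form of their rate, and our lower bound for it places bumps of their type along the reference dose. Their estimator is constructed for smoothness at most two. Our upper bound concerns a different loss, uses a different method, and allows any depth and arbitrarily high smoothness. Theorems~\ref{thm:hcm} and~\ref{thm:plane} draw on the work of Cohen, Pohoata and Zakharov (2025) and Pohoata (2026) on a question arising from Heilbronn's triangle problem.

\subsection{Setup and notation}
We observe $n$ independent copies of $(X,T,Y)$. The covariates lie in $[-1,1]^d$ and have an arbitrary law. The dose lies in a closed interval $\TT$ of length one that contains $0$, and integrals in $t$ are over $\TT$. Write $\mu(x,t)=E(Y^{(t)}\mid X=x)$. The nuisance functions are $m(x)=E(Y\mid X=x)$ and the conditional density $\varpi(t\mid x)$ of the dose.

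\begin{assumption}[Identification]\label{a:id}
$Y=Y^{(T)}$, and $\{Y^{(t)}\}_{t\in\TT}$ is independent of $T$ given $X$.
\end{assumption}
\begin{assumption}[Positivity and boundedness]\label{a:pos}
For constants $\epsilon\in(0,1)$ and $c>0$, we have $\epsilon\le\varpi\le1/\epsilon$ and $|Y|\le4c$.
\end{assumption}
\begin{assumption}[Nuisance rates]\label{a:nui}
A function $\hat m$ with $|\hat m|\le4c$ and a conditional density $\hat\varpi\ge\epsilon$ are trained on separate data, on which we condition. They satisfy
\[
\|\hat m-m\|\lesssim n^{-1/4},\qquad \sup_x\Big[\int\{\hat\varpi(t\mid x)-\varpi(t\mid x)\}^2dt\Big]^{1/2}\lesssim n^{-1/4}.
\]
\end{assumption}

Here $\|g\|^2=E\int g^2(X,t)\,dt$, which is equivalent to $E\{g^2(X,T)\}$ by positivity. The norms and the exponent in Assumption~\ref{a:nui} are those of Zhang et al. (2022). We write $P_n$ for a sample mean and $a\lesssim b$ when $a\le Cb$, with $C$ depending only on the fixed parameters of the model and of the estimator.

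For $\beta\ge1$, let $\underline\beta$ be the largest integer strictly below $\beta$. The H\"older ball $\Lambda(\beta,c)$ consists of functions on a Euclidean space whose derivatives of orders $0,\dots,\underline\beta$ are bounded by $c$, and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older with constant $c$. All such functions are Lipschitz.

The zero-constraining operator is $\CC h(x,t)=h(x,t)-h(x,0)$. For a class $\mathcal F$, the oracle minimax risk is
\[
\mathcal R_n(\mathcal F)=\inf_{\hat\tau}\ \sup\ E\|\hat\tau-\tau\|^2 .
\]
The supremum is over all laws that satisfy Assumptions~\ref{a:id}--\ref{a:pos} and have $\tau=\CC F$ for some $F\in\mathcal F$. The infimum is over estimators that may use $m$, $\varpi$ and the law of $X$. No structure is imposed on the baseline $\mu(x,0)$.

\section{Dyadic R-learner}
\subsection{The limits of an R-loss guarantee}\label{sec:limit}
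The generalized R-loss is
\[
L_c(h)=E\Big\{Y-m(X)-h(X,T)+\int h(X,t)\varpi(t\mid X)\,dt\Big\}^2 ,
\]
and its excess at $\tau+g$ is $E[\mathrm{var}\{g(X,T)\mid X\}]$. Take $g=\theta^\kappa\phi(t/\theta)$, where $\phi$ is a smooth bump with $\phi(0)=1$. This function has smoothness $\kappa$ uniformly in $\theta\le1$. Its excess loss is of order $\theta^{2\kappa+1}$, while $\|\CC g\|^2$ is of order $\theta^{2\kappa}$. An excess loss of $\varrho$ therefore guarantees no better than $\varrho^{2\kappa/(2\kappa+1)}$ for the effect, even though $g$ does not involve the covariates. To do better, the learner has to exploit the fact that features confined to a narrow range of doses are simple functions of $x$.

\subsection{Identification through dose bands}
Fix an integer $r$. Let $k$ be a bounded function supported on $\TT$ such that $\int k(t)P(t)\,dt=P(0)$ for every polynomial $P$ of degree at most $r$. Set
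\[
k_j(t)=2^jk(2^jt),\qquad \psi_0=k_0-1,\qquad \psi_j=k_j-k_{j-1}\ \ (j\ge1),\qquad \BB_jh(x)=\int\psi_j(t)h(x,t)\,dt .
\]
Then $|\psi_j|\lesssim2^j$, $\int|\psi_j|\lesssim1$ and $\int\psi_j=0$. For $j\ge1$, the kernel $\psi_j$ is supported on $|t|\le2^{1-j}$ and annihilates polynomials of degree at most $r$.

\begin{proposition}\label{prop:id}
Fix $x$. Suppose that $\tau(x,\cdot)$ is bounded and is continuous at $0$, and that $h(x,t)=\tau(x,t)+s(x)$ for almost every $t$. Then, for almost every $t$,
\[
\tau(x,t)=h(x,t)-\int h(x,t')\,dt'-\sum_{j\ge0}\BB_jh(x).
\]
\end{proposition}

Indeed, $\int h+\sum_{j\le J}\BB_jh$ telescopes to $\int k_Jh$, which tends to $s(x)$. Each band $\BB_jh$ is the same for all minimizers of the R-loss. The bands can therefore be estimated separately, each at its own level of complexity.

\subsection{Two-step estimation with ReLU networks}\label{sec:alg}
Let $\mathcal N$ be the set of feedforward ReLU networks in $(x,t)$ with dyadic rational weights, with skip connections allowed and outputs clipped to $[-4c,4c]$. Let $L(h)$ be the length of a prefix-free code that lists the connections and weights of $h$. A network with $S$ weights of $l$ binary digits each has $L(h)\lesssim S\{l+\log(2S)\}$. For the zero network put $L(0)=0$. Define
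\[
\pi(h)=L(h)(\log n)^2/n,\qquad J=\lceil(\log_2n)/4\rceil,\qquad \hat\Pi h(x,t)=h(x,t)-\int h(x,t')\hat\varpi(t'\mid x)\,dt' .
\]
We use two independent folds and let each have size $n$, which affects only constants.

\begin{description}
\item[Step I.] On the first fold, let $\hat h$ minimize $P_n\{Y-\hat m(X)-\hat\Pi h(X,T)\}^2+\pi(h)$ over $\mathcal N$. Set $\hat\mu=\hat m+\hat\Pi\hat h$.
\item[Step II.] On the second fold, for $j=0,\dots,J$, form
\[
W_j=\BB_j\hat h(X)+\frac{\psi_j(T)}{\hat\varpi(T\mid X)}\{Y-\hat\mu(X,T)\},
\]
and let $\hat h_j$ minimize $P_n\{W_j-\BB_jh(X)\}^2+2^j\pi(h)$ over $\mathcal N$.
\end{description}
The minimizers exist because only finitely many networks have a penalty below any given level. The \emph{dyadic R-learner} is
\begin{equation}\label{eq:est}
\hat\tau(x,t)=\hat h(x,t)-\int\hat h(x,t')\,dt'-\sum_{j=0}^J\BB_j\hat h_j(x).
\end{equation}
The variables $W_j$ are doubly robust pseudo-outcomes in the manner of Kennedy et al. (2017), and the penalty is the complexity regularization of Barron (1991). The estimator uses neither the architecture of the truth nor its smoothness, provided that $r$ is large enough. As in most of the statistical theory of deep networks, we analyse global minimizers and do not address their computation.

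\section{Minimax rates in compositional models}
\subsection{Dose-modulated compositions}
Networks for dose--response estimation commonly compute a representation of $x$ and then supply the dose to each subsequent layer (Schwab et al., 2020; Nie et al., 2021). The following class is the nonparametric version of this design.

\begin{definition}\label{def:mod}
An architecture is a finite rooted tree. Each internal vertex $v$, called a node, has $p_v\ge1$ children and a smoothness $\beta_v\ge1$. A nonempty set $\DD$ of dose nodes is specified, and every ancestor of a dose node is a dose node. Each leaf outputs a coordinate of $x$. A node whose children output $z\in\RR^{p_v}$ outputs $G_v(z,t)$ if $v\in\DD$ and $G_v(z)$ otherwise. The class $\mathcal F$ consists of the outputs $F(x,t)$ of the root, over all choices of the leaf coordinates and of $G_v\in\Lambda(\beta_v,c)$.
\end{definition}

Write $v\prec w$ if $w$ is a proper ancestor of the node $v$. With an empty maximum equal to zero, define
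\begin{equation}\label{eq:zeta}
\zeta_0=\max_v\frac{p_v+1(v\in\DD)}{\beta_v},\qquad
\zeta_1=\max_{v\prec w,\ w\in\DD}\frac{1+p_v/\beta_v}{\beta_w},\qquad
\zeta=\max(\zeta_0,\zeta_1).
\end{equation}
The familiar regression rate for this class is $n^{-2/(2+\zeta_0)}$. It is set by the single hardest component.

\begin{theorem}\label{thm:main}
Fix an architecture.
\begin{itemize}
\item (Upper bound). Let $r\ge\prod_{v\in\DD}\beta_v$. Under Assumptions~\ref{a:id}--\ref{a:nui}, uniformly over all laws with $\tau=\CC F$ for some $F\in\mathcal F$, the estimator \eqref{eq:est} satisfies
\[
E\|\hat\tau-\tau\|^2\lesssim n^{-2/(2+\zeta)}(\log n)^6 .
\]
Moreover, $\hat h-\int\hat h\,dt$ estimates $\tau-\int\tau\,dt$ with risk $O\{n^{-2/(2+\zeta_0)}(\log n)^4\}$.
\item (Lower bound). If $d\ge\max_vp_v$ and $c$ exceeds a constant depending on the architecture, then
\[
\mathcal R_n(\mathcal F)\gtrsim n^{-2/(2+\zeta)} .
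\]
This holds already when $(X,T)$ is uniform and $m=0$.
\end{itemize}
\end{theorem}

The dyadic R-learner thus has the quasi-oracle property: knowing the nuisance functions would improve its worst-case risk by at most a logarithmic factor.

The theorem also says exactly when the reference dose changes the exponent, namely when $\zeta_1>\zeta_0$. If every dose node has $\beta_w\ge2$, this cannot happen, because $1/\beta_w\le\zeta_0/2$ and $p_v/(\beta_v\beta_w)\le\zeta_0/2$. The threshold $2$ is sharp. For any $\beta_w\in[1,2)$, the model $F=G_w\{G_v(x),t\}$ with $p_v/\beta_v=2/\beta_w$ has $\zeta_1>\zeta_0$. For example, let $G_w$ be Lipschitz and let $G_v$ be a risk score of four covariates with smoothness two. The part of $\tau$ identified by the R-loss is then learned at the rate $n^{-1/2}$, up to logarithms, but no estimator of $\tau$ improves on $n^{-2/5}$. The reason is that small changes in the score can matter near the reference dose and nowhere else.

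The upper bound cannot be deduced from the R-loss rate alone. With $\kappa=\min_{v\in\DD}\beta_v$, the argument of \S\ref{sec:limit} would give at best $\zeta_0+1/\kappa+\zeta_0/(2\kappa)$ in place of $\zeta$, whereas $\zeta\le\zeta_0+1/\kappa$ for every architecture.

\subsection{Hierarchical composition models}
In the hierarchical composition model (Kohler and Langer, 2021), the dose would be an ordinary input. Let $\mathcal Q$ be a finite set of pairs $(\beta,p)$ with $\beta\ge1$, at least one of which has $p\ge2$. Let $\mathcal H$ be the class of functions computed by trees of depth at most $\ell$, whose leaves are coordinates of $(x,t)$, and in which each node is a function of $p$ arguments in $\Lambda(\beta,c)$ for some $(\beta,p)\in\mathcal Q$. The regression exponent is $\max_{\mathcal Q}p/\beta$. For this class let $\kappa=\min_{\mathcal Q}\beta$, and put
\[
\lambda_1=1,\qquad\lambda_2=\lambda_3=\frac12,\qquad\lambda_p=\frac1{p-2}\quad(p\ge4),
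\]
\[
\zeta_-=\max_{(\beta,p)\in\mathcal Q}\max\Big\{\frac{p+1-\lambda_p(1-1/\kappa)}{\beta},\frac{1+p/\beta}{\kappa}\Big\},\qquad
\zeta_+=\max_{(\beta,p)\in\mathcal Q}\max\Big\{\frac{p+1}{\beta},\frac{1+p/\beta}{\kappa}\Big\}.
\]

\begin{theorem}\label{thm:hcm}
Let $\ell\ge5$ and $d\ge2\max_{\mathcal Q}p$, and let $c$ exceed a constant depending on $\mathcal Q$. Then
\[
n^{-2/(2+\zeta_-)-o(1)}\le\mathcal R_n(\mathcal H)\lesssim n^{-2/(2+\zeta_+)}(\log n)^6 .
\]
For large enough $r$, the estimator \eqref{eq:est} attains the upper bound under Assumption~\ref{a:nui}. When $(X,T)$ is required to be uniform, the lower bound holds with every $\lambda_p$ replaced by $1$.
\end{theorem}

Both versions of $\zeta_-$ strictly exceed $\max_{\mathcal Q}p/\beta$. Hence the regression rate is unattainable, even in a randomized experiment with uniform covariates. If Lipschitz components are allowed, then $\kappa=1$, the two bounds agree, and the exponent is $1+\max_{\mathcal Q}p/\beta$. They also agree whenever $\zeta_+$ is attained by its second term.

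For a single pair $(\beta,p)$ with $p\ge2$, write the rate as $n^{-2\beta/(2\beta+p^*)}$. The theorem places the effective dimension $p^*$ between $p+1-\lambda_p(1-1/\beta)$ and $p+1$. So the reference dose costs more than half a dimension however smooth the components are, and nearly a full dimension when $p$ is large.

We do not close the remaining gap. The constants $\lambda_p$ come from large families of points in $\RR^p$, each lying on a line that stays away from all the other points, and any polynomially larger family would raise the lower bound. For a single pair with $\beta>1$, proving that $\zeta_-$ is sharp would therefore determine the exponent of this geometric problem. As far as we know, that problem is open for $p\ge3$.

\subsection{A model with effective dimension $5/2$}
In the plane the geometric problem is solved, and it can determine a minimax rate exactly. Suppose that each individual has a two-dimensional state $u$, which the dose displaces with an individual velocity $v$.

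\begin{theorem}\label{thm:plane}
Let $\TT=[-1/2,1/2]$ and $x=(u,v)\in[-1,1]^2\times[-1,1]^2$, and let $c$ exceed an absolute constant. Consider all laws that satisfy Assumptions~\ref{a:id}--\ref{a:pos} and have $\mu(x,t)=G(u+tv)$ for some $G\in\Lambda(1,c)$. For estimators based on the sample alone,
\[
\inf_{\hat\tau}\ \sup\ E\|\hat\tau-\tau\|^2=n^{-4/9+o(1)} .
\]
\end{theorem}

This lies strictly between the rates $n^{-1/2}$ and $n^{-2/5}$ for Lipschitz regression in two and three dimensions. Unlike in the previous theorems, the whole outcome surface is modelled here. The supremum again includes all covariate laws, and those used for the lower bound are discrete.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer.

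Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 331--332.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Cohen, A., C. Pohoata, and D. Zakharov (2025). Lower bounds for incidences. \emph{Invent. Math.} 240.

Foster, D. J. and V. Syrgkanis (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51, 879--908.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hunter, Z., C. Pohoata, J. Verstra\"ete, and S. Zhang (2026). Large point-line matchings and small Nikodym sets. Preprint.

Juditsky, A. B., O. V. Lepski, and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.

Kaddour, J., Y. Zhu, Q. Liu, M. J. Kusner, and R. Silva (2021). Causal effect inference for structured treatments. arXiv:2106.01939.

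Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.

Kennedy, E. H., Z. Ma, M. D. McHugh, and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Statist. Soc. B} 79, 1229--1245.

Kim, S.-J. and K. Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2231--2249.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Nie, L., M. Ye, Q. Liu, and D. Nicolae (2021). VCNet and functional targeted regularization for learning causal effects of continuous treatments. In \emph{International Conference on Learning Representations}.

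Nie, X. and S. Wager (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika} 108, 299--319.

Pathak, R., C. Ma, and M. J. Wainwright (2022). A new similarity measure for covariate shift with applications to nonparametric regression. In \emph{International Conference on Machine Learning}.

Pohoata, C. (2026). The sharp exponent for the minimal distance problem. Preprint.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

Schwab, P., L. Linhardt, S. Bauer, J. M. Buhmann, and W. Karlen (2020). Learning counterfactual representations for estimating individual dose-response curves. In \emph{AAAI Conference on Artificial Intelligence}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

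Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.

Zhang, Y., D. Kong, and S. Yang (2022). Towards R-learner with continuous treatments. arXiv:2208.00872.
\par}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{\LARGE Supplementary material}
This supplement contains five lemmas, followed by the proofs of the three theorems.

\section{Preliminaries}
Throughout, $n$ is large. We use three published results.
\begin{itemize}
\item[(F1)] The product of two numbers in $[-M,M]$, $M\ge1$, can be approximated to accuracy $a\in(0,1/2)$ by a ReLU network with $O\{\log(M/a)\}$ weights (Yarotsky, 2017, Propositions 2 and 3). When $M$ is a power of two, the weights in that construction are dyadic with $O\{\log(M/a)\}$ digits.
\item[(F2)] Let laws be indexed by $\{-1,1\}^N$, with Kullback--Leibler divergence at most $\alpha$ between neighbours. Then every estimator of the index has worst-case expected Hamming loss at least $Ne^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.12).
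\item[(F3)] Let $\iota>0$. Given $N\ge2$ points in the unit square and a line through each, some point is within $C_\iota N^{-2/3+\iota}$ of the line of another point (Cohen et al., 2025).
\end{itemize}
In any dimension, $\phi$ denotes a smooth function with $0\le\phi\le1$ and $\phi(0)=1$ that vanishes outside the open unit ball. We let $\chi$ be a smooth function with $\chi(y)=y$ on $[-1,1]$ that vanishes outside $[-2,2]$.

\section{Technical lemmas}
The first lemma is an oracle inequality in which a small bias is absorbed by the penalty.

\begin{lemma}\label{lem:ls}
Let $(V_i,W_i)$, $i\le n$, be independent copies of $(V,W)$. Let $f^*$ and $f_h$, $h\in\mathcal N$, be functions of $V$ bounded by $A$, and put $\Delta_h^2=E(f_h-f^*)^2$. Suppose that, for some $\sigma\ge1$ and $b\ge0$,
\[
|W|\le A\sigma^2,\qquad E(W^2\mid V)\le A^2\sigma^2,\qquad |E\{(W-f^*)(f_h-f^*)\}|\le b\Delta_h\quad(h\in\mathcal N).
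\]
Let $\hat h$ minimize $P_n(W-f_h)^2+\sigma^2\pi(h)$. For $n\ge n_0(A)$, with probability at least $1-4/n$,
\[
\Delta_{\hat h}^2\le\inf_h\{3\Delta_h^2+4\sigma^2\pi(h)\}+16\,(b^2-\sigma^2n^{-1}\log n)_+ .
\]
\end{lemma}
\begin{proof}
Let $\xi_h=(W-f_h)^2-(W-f^*)^2$. Then $|\xi_h|\le8A^2\sigma^2$, $E\xi_h^2\le16A^2\sigma^2\Delta_h^2$, and
\[
|E\xi_h-\Delta_h^2|\le2b\Delta_h\le\Delta_h^2/4+4b^2 .
\]
Kraft's inequality gives $\sum_he^{-L(h)}\le2$. By Bernstein's inequality and a union bound, with probability at least $1-4/n$, for all $h$,
\[
|P_n\xi_h-\Delta_h^2|\le\Delta_h^2/2+4b^2+C_A\sigma^2\{L(h)+\log n\}/n .
\]
Fix $h\ne\hat h$, the case $h=\hat h$ being trivial. Comparing the penalized criteria gives
\[
\tfrac12\Delta_{\hat h}^2\le\tfrac32\Delta_h^2+8b^2+C_A\sigma^2\{L(h)+L(\hat h)+2\log n\}/n+\sigma^2\{\pi(h)-\pi(\hat h)\}.
\]
At least one of the two networks is nonzero, so $L(h)+L(\hat h)\ge1$. Hence, for large $n$,
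\[
C_A\{L(h)+L(\hat h)+2\log n\}/n+8n^{-1}\log n\le\pi(h)+\pi(\hat h).
\]
Substituting this into the previous display proves the lemma.
\end{proof}

The next lemma is the core of the upper bound. On a short range of doses, the components of $F$ can be replaced by approximations much coarser than $\delta$, at the cost of a polynomial in $t$ and an error of order $\delta$. The band kernels then remove the polynomial. In Lemmas~\ref{lem:poly} and~\ref{lem:net}, $F$ is as in Definition~\ref{def:mod}, $\kappa=\min_{v\in\DD}\beta_v$, and $r\ge\prod_{v\in\DD}\beta_v$. Since $p_v\ge1$, we have $\zeta\ge2/\kappa$.

\begin{lemma}\label{lem:poly}
(i) For every $x$ and $\theta\in(0,1]$, the function $F(x,\cdot)$ is within $O(\theta^\kappa)$ of a polynomial of degree at most $r$ on $[-\theta,\theta]$.

(ii) Let $\delta\in(0,1)$ and $\theta=\delta^s$ with $0\le s\le1/\kappa$. Put
\begin{equation}\label{eq:eta}
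e_v=\min\{1,(\zeta-s)\beta_v/p_v\},\qquad \eta_v=\delta^{e_v/\beta_v}.
\end{equation}
Let $F'$ be obtained by replacing each $G_v$ by a function $G_v'\in\Lambda\{\beta_v,O(1)\}$ such that
\begin{equation}\label{eq:approx}
\|\partial^\alpha(G_v-G_v')\|_\infty\lesssim\eta_v^{\beta_v-|\alpha|}\qquad(|\alpha|<\beta_v).
\end{equation}
Then, for every $x$, the function $F(x,\cdot)-F'(x,\cdot)$ is within $O(\delta)$ of a polynomial of degree at most $r$ on $[-\theta,\theta]$.
\end{lemma}
\begin{proof}
Fix $x$ and let $|t|\le\theta$.

\emph{Step 1: a decomposition.} We write the output of each vertex $u$ as $P_u(t)+R_u(t)$, with $P_u$ a polynomial. If $u\notin\DD$, the output is constant in $t$, and we take $R_u=0$.

For $u\in\DD$, let $z_u(t)$ be the vector of its arguments, with $t$ as the last entry. This vector is Lipschitz in $t$. Let $\mathbf R_u$ list the remainders of the children, followed by a zero. Choose a base point $z_u^0$ within $O(\theta)$ of $z_u(0)$, and put $y_u=z_u-z_u^0=O(\theta)$. Let
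\[
T_u(z)=\sum_{|\alpha|<\beta_u}c_{u\alpha}(z-z_u^0)^\alpha
\]
be the Taylor polynomial of $G_u$ at $z_u^0$, and define $P_u=T_u(z_u-\mathbf R_u)$. By induction this is a polynomial in $t$, of degree at most the product of the smoothness indices of the dose nodes in the subtree of $u$. The degree is therefore at most $r$. The remainder is $R_u=I_u+K_u$, where
\[
I_u=(G_u-T_u)(z_u),\qquad K_u=\sum_{1\le|\alpha|<\beta_u}c_{u\alpha}\{y_u^\alpha-(y_u-\mathbf R_u)^\alpha\}.
\]
Taylor's theorem gives $|I_u|\lesssim\theta^{\beta_u}$. By induction, $|R_u|\lesssim\theta^\kappa$. This proves (i).

\emph{Step 2: four inequalities.} For (ii), we replace the components one at a time. We may thus assume that $F$ and $F'$ differ at a single node $v$. Let $a=\eta_v^{\beta_v}$. All components are Lipschitz, so the arguments and outputs of every node change by $O(a)$. If $e_v=1$, then $a=\delta$ and we are done.

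Otherwise $a=\delta^{e(s)}$, where $e(s)=(\zeta-s)\beta_v/p_v<1$. For every $w\in\DD$ with $v\prec w$, we claim that
\begin{align}
&a\theta^\kappa\le\delta;\label{eq:i1}\\
&\theta^{\beta_v}\le\delta\quad\text{and}\quad\eta_v^{\beta_v-1}\theta^\kappa\le\delta,&&\text{if }v\in\DD;\label{eq:i2}\\
&a\theta^{\beta_w-1}\le\delta,&&\text{if }a\le\theta;\label{eq:i3}\\
&\theta^{\beta_w}\le\delta\quad\text{and}\quad a^{\beta_w-1}\theta^\kappa\le\delta,&&\text{if }a>\theta.\label{eq:i4}
\end{align}
The first two claims do not involve $w$, and are asserted also when $v$ is the root. The function $e$ is affine and decreasing. By \eqref{eq:zeta},
\[
e(0)\ge1,\qquad e(1/\kappa)\ge0,\qquad e(1/\beta_w)\ge1/\beta_w,\qquad e(1/\beta_v)\ge1\ \text{ if }v\in\DD .
\]
Each claim follows by checking an affine function at the ends of an interval, using $\kappa\ge1$.
\begin{itemize}
\item For \eqref{eq:i1}, we have $e(s)+\kappa s\ge1$ at $s=0$ and at $s=1/\kappa$.
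\item For \eqref{eq:i2}, $e(s)<1$ forces $s>1/\beta_v$. Also $(1-1/\beta_v)e(s)+\kappa s\ge1$ at $s=1/\beta_v$ and at $s=1/\kappa$.
\item For \eqref{eq:i3}, we have $e(s)+(\beta_w-1)s\ge1$ at $s=0$ and at $s=1/\beta_w$. For $s>1/\beta_w$, the same inequality follows from the hypothesis $e(s)\ge s$.
\item For \eqref{eq:i4}, $e(s)<s$ forces $s>1/\beta_w$. Also $(\beta_w-1)e(s)+\kappa s\ge1$ at $s=1/\beta_w$ and at $s=1/\kappa$.
\end{itemize}

\emph{Step 3: comparison of the remainders.} Decompose $F$ with the base points $z_u(0)$. For $F'$, whose quantities carry primes, use the same base points if $a\le\theta$, and use $z_u'(0)$ if $a>\theta$. Both choices are allowed in Step 1, and both give $|y_u-y_u'|\lesssim a$.

The map $(y,R)\mapsto y^\alpha-(y-R)^\alpha$ is $O(\theta^{|\alpha|-1+\kappa})$ on the relevant range. Its gradient there is $O(\theta^\kappa)$ in $y$ and $O(1)$ in $R$. Therefore, by \eqref{eq:i1},
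\[
|R_u-R_u'|\lesssim|\mathbf R_u-\mathbf R_u'|+\delta+|I_u-I_u'|+\theta^\kappa M_u,\qquad
M_u=\max_{1\le|\alpha|<\beta_u}|c_{u\alpha}-c_{u\alpha}'|\,\theta^{|\alpha|-1}.
\]
We show that the last two terms are $O(\delta)$ at every dose node $u$. They vanish unless $u=v$ or $v\prec u$.
\begin{itemize}
\item Let $u=v$. Then $|I_v|+|I_v'|\lesssim\theta^{\beta_v}$. By \eqref{eq:i2} we have $\theta\le\eta_v$, so \eqref{eq:approx} gives $M_v\lesssim\eta_v^{\beta_v-1}$. Now apply \eqref{eq:i2}.
\item Let $u=w\succ v$ and $a\le\theta$. The Taylor polynomials coincide, so $M_w=0$. Within distance $O(\theta)$ of the base point, $G_w-T_w$ has Lipschitz constant $O(\theta^{\beta_w-1})$. Thus $|I_w-I_w'|\lesssim a\theta^{\beta_w-1}$, and \eqref{eq:i3} applies.
\item Let $u=w\succ v$ and $a>\theta$. Then $|I_w|+|I_w'|\lesssim\theta^{\beta_w}$. The base points differ by $O(a)$, so $|c_{w\alpha}-c_{w\alpha}'|\lesssim a+a^{\beta_w-|\alpha|}$ and $M_w\lesssim a+a^{\beta_w-1}$. Now apply \eqref{eq:i1} and \eqref{eq:i4}.
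\end{itemize}
Induction towards the root gives $|R_u-R_u'|\lesssim\delta$ for all $u$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:net}
Let $\delta>0$ be small.

(i) Some $h\in\mathcal N$ has $\|h-F\|_\infty\lesssim\delta$ and $L(h)\lesssim\delta^{-\zeta_0}\log^2(1/\delta)$.

(ii) For every $j\ge0$, some $h\in\mathcal N$ has $\|\BB_j(h-F)\|_\infty\lesssim\delta$ and $L(h)\lesssim2^{-j}\delta^{-\zeta}\log^2(1/\delta)$.
\end{lemma}
\begin{proof}
We first approximate one function $G\in\Lambda(\beta,c)$ at a resolution $\eta\in[\delta/2,1]$ that is a power of two. Let $S$ be a tensor-product cardinal B-spline of degree greater than $\beta+1$, whose integer translates sum to one. Let $T_i$ be the Taylor polynomial of $G$ at the grid point $\eta i$, and put
\[
G'(z)=\sum_iS(z/\eta-i)\,T_i(z).
\]
Then $G'-G=\sum_iS(\cdot/\eta-i)(T_i-G)$. In the variable $y=z/\eta-i$, the $i$th term of this difference is $\eta^\beta$ times a function with fixed compact support and bounded $\beta$-H\"older norm. The supports have bounded overlap. Hence $G'\in\Lambda\{\beta,O(1)\}$, and \eqref{eq:approx} holds at resolution $\eta$.

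On a fixed cube, each term of $G'$ is a polynomial of bounded degree, with bounded coefficients, in the coordinates $z_l$ and in boundedly many quantities $(z_l/\eta-i')_+$. Round the coefficients and apply (F1). Each term is then approximated, to any fixed power of $\delta$, by $O\{\log(1/\delta)\}$ weights of $O\{\log(1/\delta)\}$ digits.

Now apply this at each node $v$, with a resolution between $\eta_v/2$ and $\eta_v$, and call the resulting composition $F'$. The arguments of all nodes lie in a fixed cube. If only doses $|t|\le\theta$ are considered, the number of terms needed at $v$ is of order
\[
N_v=\eta_v^{-p_v}\quad(v\notin\DD),\qquad N_v=\eta_v^{-p_v}\max(1,\theta/\eta_v)\quad(v\in\DD).
\]
Since the $G_v'$ are Lipschitz, composing the networks gives an $h$ within $O(\delta)$ of $F'$ for $|t|\le\theta$, with $L(h)\lesssim\sum_vN_v\log^2(1/\delta)$. In both uses below, every $\eta_v$ is at most a fixed positive power of $\delta$, because $\zeta-s\ge1/\kappa$ in \eqref{eq:eta}. Thus $|F'|\le2c$, and the clipping is inactive.

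For (i), take $\theta=1$ and $\eta_v=\delta^{1/\beta_v}$. This also gives (ii) for $j=0$.

For $j\ge1$, put $\theta=2^{1-j}$. If $\theta<\delta^{1/\kappa}$, then $h=0$ works by Lemma~\ref{lem:poly}(i). Otherwise take $\eta_v$ from \eqref{eq:eta}. Since $\psi_j$ annihilates polynomials of degree at most $r$, Lemma~\ref{lem:poly}(ii) gives $\|\BB_j(h-F)\|_\infty\lesssim\delta$. Finally, $N_v\le\theta\delta^{-\zeta}$ for every $v$. Indeed, $\eta_v^{-p_v}\le\delta^{s-\zeta}$ by \eqref{eq:eta}, and for $v\in\DD$ we also have $\theta\eta_v^{-p_v-1}\le\theta\delta^{-(p_v+1)/\beta_v}$.
\end{proof}

All our lower bounds use the following form of Assouad's method.

\begin{lemma}\label{lem:cube}
Let $A_1,\dots,A_N$ be disjoint sets with $\pr(X\in A_i)=1/N$, and let $T$ be uniform and independent of $X$. Let $F_\omega$, $\omega\in\{-1,1\}^N$, be functions bounded by $c$. Suppose that on $A_i\times\TT$ the function $F_\omega$ depends on $\omega$ only through $\omega_i$, and let $D_i$ be the difference of its two versions there. Suppose also that, for some $\theta\le1/4$,
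\[
|D_i|\lesssim\delta,\qquad D_i(x,t)=0\ \ (|t|\ge\theta),\qquad E\{D_i^2(X,0)\mid X\in A_i\}\gtrsim\delta^2,\qquad n\delta^2\theta\lesssim N .
\]
Let $Y\in\{-4c,4c\}$, and set either $\mu=F_\omega$ for all $\omega$, or $\mu=F_\omega-\int F_\omega\,dt$ for all $\omega$. Then every estimator has $\max_\omega E\|\hat\tau-\CC F_\omega\|^2\gtrsim\delta^2$.
\end{lemma}
\begin{proof}
The conditional probabilities of the two outcomes lie in $[1/4,3/4]$. The divergence between the samples at neighbouring values of $\omega$ is therefore $O(n\delta^2\theta/N)=O(1)$.

For $|t|\ge\theta$, which covers at least half of $\TT$, we have $\CC D_i(x,t)=-D_i(x,0)$. So the two versions of the effect on $A_i\times\TT$ are at squared distance $\gtrsim\delta^2/N$. Estimate $\omega_i$ by the version nearer to $\hat\tau$. Each mistake contributes $\gtrsim\delta^2/N$ to the loss, and (F2) completes the proof.
\end{proof}

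With the second choice of $\mu$ we have $m=0$ and $\varpi=1$ for all $\omega$, so the oracle's information is of no help. We use this choice except in Theorem~\ref{thm:plane}. To apply the lemma, we construct families with $N/\theta\gtrsim\delta^{-\xi}$ and take $\delta\asymp n^{-1/(2+\xi)}$. We say that such a family \emph{has exponent} $\xi$.

An \emph{$\eta$-configuration} in $\RR^p$ consists of points $u_i\in[-1,1]^p$ and lines $\ell_i\ni u_i$ such that $\mathrm{dist}(u_j,\ell_i)\ge\eta$ whenever $i\ne j$. Let $N_p(\eta)$ be the largest possible number of points. By (F3), for every $\iota>0$,
\begin{equation}\label{eq:cpz}
N_2(\eta)\lesssim1+\eta^{-3/2-\iota}.
\end{equation}

\begin{lemma}\label{lem:lines}
For every $\iota>0$, we have $N_p(\eta)\gtrsim\eta^{-p+\lambda_p+\iota}$ for $\eta\in(0,1]$.
\end{lemma}

The planar construction is due to Pohoata (2026), and is reproduced here for completeness. Constructions whose loss in the exponent tends to zero with $p$ go back to Hunter et al. (2026). The one below combines Pohoata's use of the trace with the sphere of Behrend (1946), and we claim no priority for it.

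\begin{proof}
For $p=1$, a single point suffices. The case $p=3$ follows from the case $p=2$ by stacking parallel planes at spacing $\eta$.

For the other cases, fix a totally real number field of large degree $k$, viewed inside $\RR$. Let $\OO(H)$ be the set of its algebraic integers whose conjugates all have absolute value at most $H$. We use three elementary facts, with constants depending on the field.
\begin{itemize}
\item For $H\ge1$, the set $\OO(H)$ has $\asymp H^k$ elements, of which $\asymp H^{k-1}$ have trace zero.
\item A nonzero element of $\OO(H)$ has absolute value at least $H^{1-k}$, because its norm is a nonzero integer.
\item A nonzero square has positive trace.
\end{itemize}

\emph{The case $p=2$.} For each $a\in\OO(H)$ and each $s\in\OO(H^2)$ of trace zero, take the point $\big(a/H,(a^2+s)/(2H^2)\big)$ and the line through it of slope $a/H$. The point indexed by $(a',s')\ne(a,s)$ has vertical offset from this line equal to
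\[
\{(a'-a)^2+s'-s\}/(2H^2).
\]
The numerator lies in $\OO(6H^2)$. It is nonzero, because it has positive trace if $a'\ne a$ and equals $s'-s$ otherwise. The slopes are bounded, so the separation is $\gtrsim H^{-2k}$. There are $\asymp H^{3k-2}$ points. Hence $N_2(\eta)\gtrsim\eta^{-3/2+1/k}$.

\emph{The case $p\ge4$.} Let $V=H^{1/(p-2)}$. For $y\in\OO(H)^{p-1}$, the trace $\Tr(y\cdot y)$ is an integer of size $O(H^2)$. So it is constant on some set $\mathcal Y$ of $\gtrsim H^{k(p-1)-2}$ vectors.

For $y\in\mathcal Y$, the map $v\mapsto y\cdot v$ sends $\OO(CV)^{p-1}$ into $\OO(pCHV)$. Since $V^{p-1}=HV$, the first set is the larger once the constant $C$ is large enough. Subtracting two vectors with the same image gives a nonzero $v_y\in\OO(2CV)^{p-1}$ with $y\cdot v_y=0$.

Take the points $(a,y)\in\OO(H/V)\times\mathcal Y$, with lines in the directions $(1,v_y)$. Another point $(a',y')$ has offset $y'-y-(a'-a)v_y$ from this line, measured at first coordinate $a'$. The offset is nonzero if $a'=a$. If it vanished with $a'\ne a$, then
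\[
\Tr(y'\cdot y')=\Tr(y\cdot y)+\Tr\{(a'-a)^2\,v_y\cdot v_y\}>\Tr(y\cdot y),
\]
contrary to the choice of $\mathcal Y$. The entries of the offset lie in $\OO(C'H)$, so its length is $\gtrsim H^{1-k}$.

Divide the first coordinate by $H/V$ and the others by $H$. The slopes become bounded, and the separation is $\gtrsim H^{-k}$. There are $\gtrsim H^{k(p-\lambda_p)-2}$ points. Hence $N_p(\eta)\gtrsim\eta^{-p+\lambda_p+2/k}$. Taking $k\ge2/\iota$ completes the proof.
\end{proof}

\section{Proofs of the theorems}
\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\fbox{Upper bound: Step I}\quad
Since $\mu-F$ is a function of $x$ alone,
\[
\mu-\hat m=\hat\Pi F+g,\qquad g(x)=m(x)-\hat m(x)+\int F(\hat\varpi-\varpi)\,dt,\qquad\|g\|\lesssim n^{-1/4}.
\]
Apply Lemma~\ref{lem:ls} with $V=(X,T)$, $W=Y-\hat m(X)$, $f_h=\hat\Pi h$, $f^*=\hat\Pi F$ and $\sigma=1$. Because $\int(f_h-f^*)\hat\varpi\,dt=0$,
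\[
|E\{(W-f^*)(f_h-f^*)\}|=\Big|E\Big\{g(X)\int(f_h-f^*)(\varpi-\hat\varpi)\,dt\Big\}\Big|\lesssim n^{-1/2}\Delta_h .
\]
So $b^2\lesssim1/n$, and the last term in Lemma~\ref{lem:ls} vanishes. Use Lemma~\ref{lem:net}(i) at accuracy $n^{-1/(2+\zeta_0)}$. With probability at least $1-4/n$,
\begin{equation}\label{eq:pilot}
\Delta^2:=\|\hat\Pi(\hat h-F)\|^2\lesssim n^{-2/(2+\zeta_0)}(\log n)^4 .
\end{equation}
Among all functions of $x$ that can be subtracted from $\hat h-F$, the mean over $t$ minimizes the norm. Hence $\|(\hat h-F)-\int(\hat h-F)\,dt\|\le\Delta$. As $\hat h$ is bounded, the claim about Step I follows.

\medskip\noindent\fbox{Upper bound: Step II}\quad
Condition on the first fold, and let $\delta=n^{-1/(2+\zeta)}$. Since $\int\psi_j=0$, we have $\BB_j\mu=\BB_jF$ and $\BB_j\hat\mu=\BB_j\hat h$. Therefore
\[
E(W_j\mid X)-\BB_jF=\int\psi_j\,\frac{\varpi-\hat\varpi}{\hat\varpi}\,(\mu-\hat\mu)\,dt,\qquad\mu-\hat\mu=g-\hat\Pi(\hat h-F).
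\]
Let $b_j$ be the norm of this bias. Apply the Cauchy--Schwarz inequality in $t$, using $\int\psi_j^2\lesssim2^j$ for the term in $g$ and $|\psi_j|\lesssim2^j$ for the other term. As $2^j\le2n^{1/4}$,
\[
b_j\lesssim2^{j/2}n^{-1/4}\|g\|+2^jn^{-1/4}\Delta\lesssim(2^j/n)^{1/2}+\Delta .
\]
Thus $(b_j^2-2^jn^{-1}\log n)_+\lesssim\Delta^2$. Moreover, $|W_j|\lesssim2^j$ and $E(W_j^2\mid X)\lesssim2^j$.

Apply Lemma~\ref{lem:ls} with $V=X$, $f_h=\BB_jh$, $f^*=\BB_jF$ and $\sigma^2=2^j$, and insert the network of Lemma~\ref{lem:net}(ii). Together with \eqref{eq:pilot}, this shows that with probability at least $1-4(J+2)/n$, for all $j\le J$,
\[
\|\BB_j(\hat h_j-F)\|^2\lesssim\delta^2+\delta^{-\zeta}(\log n)^4/n+\Delta^2\lesssim\delta^2(\log n)^4 .
\]
By telescoping,
\[
\hat\tau-\tau=\Big\{(\hat h-F)-\int(\hat h-F)\,dt\Big\}-\sum_{j=0}^J\BB_j(\hat h_j-F)+\Big\{F(\cdot,0)-\int k_JF\,dt\Big\}.
\]
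By Lemma~\ref{lem:poly}(i), the last term is $O(n^{-\kappa/4})$. This is $O(\delta)$, because $\kappa(2+\zeta)\ge2\kappa+2\ge4$. So on the event above, $\|\hat\tau-\tau\|\lesssim\delta(\log n)^3$. On its complement $|\hat\tau-\tau|\lesssim\log n$, which contributes $O\{(\log n)^3/n\}$ to the risk.

\medskip\noindent\fbox{Lower bound}\quad
Let $X$ be uniform, fix a node $v$, and write $p=p_v$. Split $[-1,1]^p$ into $N=\eta^{-p}$ cubes of side $2\eta$ with centres $x_i$. The sets $A_i$ are the corresponding cylinders in $[-1,1]^d$. As a function of the first $p$ covariates, put
\begin{equation}\label{eq:g}
g_\omega(x)=\sum_i\omega_i\,\phi\{2(x-x_i)/\eta\}.
\end{equation}
For large $c$, any node can copy one of its arguments on a fixed cube. By copying, we feed the first $p$ covariates to $v$, and pass its output along the path to the root. There are three constructions. In each, the nodes not mentioned only copy, and the displayed components lie in their H\"older balls by scaling.
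\begin{itemize}
\item If $v\notin\DD$, let $G_v=\eta^{\beta_v}g_\omega$, and let the root apply $\chi(z)\phi(4t)$ to the incoming value $z$. Here $\delta=\eta^{\beta_v}$ and $\theta=1/4$. The exponent is $p_v/\beta_v$.
\item If $v\in\DD$, let $G_v=\eta^{\beta_v}g_\omega\,\phi(t/\eta)$. Here $\delta=\eta^{\beta_v}$ and $\theta=\eta$. The exponent is $(p_v+1)/\beta_v$.
\item If $v\prec w\in\DD$, put $\theta=\eta^{\beta_v}$ and $G_v=\theta g_\omega$. Let $w$ apply $\theta^{\beta_w}\chi(z/\theta)\phi(t/\theta)$ to the incoming value $z$. Here $\delta=\theta^{\beta_w}$. The exponent is $(1+p_v/\beta_v)/\beta_w$.
\end{itemize}
In every case $F_\omega(x,t)=\delta g_\omega(x)\phi(t/\theta)$, so Lemma~\ref{lem:cube} applies. The largest of these exponents is $\zeta$.\qed

\subsection{Proof of Theorem~\ref{thm:hcm}}
\noindent\fbox{Upper bound}\quad
Declare every node of a tree in $\mathcal H$ to be a dose node. Replace each leaf carrying $t$ by an arbitrary covariate, and let its parent read $t$ from the new dose argument instead. This changes the H\"older constants by a bounded factor and preserves the bound $|F|\le c$. The proof of the upper bound in Theorem~\ref{thm:main} therefore applies. There are finitely many architectures, and each has $\zeta\le\zeta_+$. Taking $\hat m=m$ and $\hat\varpi=\varpi$ gives the bound on $\mathcal R_n(\mathcal H)$.

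\medskip\noindent\fbox{Lower bound with uniform covariates}\quad
Some pair in $\mathcal Q$ has at least two arguments. So, for large $c$, one node can add, subtract or multiply two bounded values. Fix $(\beta,p)\in\mathcal Q$, and take $g_\omega$ from \eqref{eq:g}.

First let $a=\eta^\beta$ and
\[
F_\omega(x,t)=a^\kappa\chi\big[\{t+ag_\omega(x)\}/a\big],
\]
which has depth three. It vanishes for $|t|\ge3a$, and equals $a^\kappa g_\omega(x)$ at $t=0$. Lemma~\ref{lem:cube} applies with $\delta=a^\kappa$ and $\theta=3a$. The exponent is $(1+p/\beta)/\kappa$.

Next let $\vartheta=\eta^{1/\kappa}$ and $w(t)=(\eta/2)\phi(t/\vartheta)$, so that $w\in\Lambda(\kappa,c)$. With $\mathbf e$ the first coordinate vector, let
\[
F_\omega(x,t)=\eta^\beta g_\omega(x)-\eta^\beta g_\omega\{x+w(t)\mathbf e\},
\]
which has depth four. A shift of at most $\eta/2$ cannot carry a point of one cube into the bump of another. The two terms cancel for $|t|\ge\vartheta$. At $t=0$, their difference has root mean square of order $\eta^\beta$ on each cube. Lemma~\ref{lem:cube} applies with $\delta=\eta^\beta$ and $\theta=\vartheta$. The exponent is $(p+1/\kappa)/\beta$, which is the first term of $\zeta_-$ with $\lambda_p$ replaced by $1$.

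\medskip\noindent\fbox{Lower bound with general covariates}\quad
Keep $\vartheta$ and $w$. Take an $(\eta/\vartheta)$-configuration from Lemma~\ref{lem:lines} and shrink it by the factor $\vartheta$. Place $\asymp\vartheta^{-p}$ translates of it in $[-1,1]^p$, on a grid of spacing $5\vartheta$. This gives points $u_i$ and unit directions $v_i$, $i\le N$, with
\[
N\gtrsim\eta^{-p}(\eta/\vartheta)^{\lambda_p+\iota},\qquad |u_i+tv_i-u_j|\ge\eta\quad(j\ne i,\ |t|\le\vartheta).
\]
Let $X$ be uniform on the $N$ points $x_i=(u_i,v_i,0,\dots,0)$, and write $u$ and $v$ for the first two blocks of $p$ covariates. Define
\begin{equation}\label{eq:f}
f_\omega(z)=\eta^\beta\sum_i\omega_i\,\phi\{4(z-u_i)/\eta\},\qquad
F_\omega(x,t)=f_\omega(u+tv)-f_\omega\{u+tv+w(t)\mathbf e\}.
\end{equation}
The bumps have disjoint supports, so $f_\omega\in\Lambda(\beta,c)$. The function $F_\omega$ has depth five.

At $x_i$, the two terms cancel for $|t|\ge\vartheta$. For $|t|\le\vartheta$, both arguments stay at distance at least $\eta/2$ from every $u_j$ with $j\ne i$. If also $|t|\ge\eta$, they are at distance at least $\eta/2$ from $u_i$ as well. Hence $F_\omega(x_i,t)$ depends only on $\omega_i$, vanishes for $|t|\ge\eta$, and equals $\omega_i\eta^\beta$ at $t=0$.

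Lemma~\ref{lem:cube} applies with $\delta=\eta^\beta$ and $\theta=\eta$. The exponent is $\{p+1-(\lambda_p+\iota)(1-1/\kappa)\}/\beta$. Since $\iota>0$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:plane}}
\noindent\fbox{Lower bound}\quad
Take a planar $\eta$-configuration with $N\gtrsim\eta^{-3/2+\iota}$ points $u_i$ and unit directions $v_i$. Let $X$ be uniform on the points $x_i=(u_i,v_i)$, and let $G=f_\omega$ from \eqref{eq:f} with $\beta=1$. Then $\mu(x_i,t)=\omega_i\eta\,\phi(4tv_i/\eta)$. Lemma~\ref{lem:cube}, with its first choice of $\mu$ and with $\delta=\theta=\eta$, gives the exponent $5/2-\iota$.

\medskip\noindent\fbox{Upper bound}\quad
Write $X=(U,V)$ and let $\eta=n^{-2/9}$. Cover $[-2,2]^2$ by $O(\eta^{-2})$ disjoint squares $S$ of side $\eta$. Let $S^{(k)}$ be the closed disc of radius $k\eta$ about the centre of $S$, and put $p_S=\pr(U+TV\in S^{(3)})$. On $S$, let $\hat G$ be the mean of those $Y_i$ with $U_i+T_iV_i\in S^{(3)}$, or zero if there are none. Conditioning on the binomial number of such observations gives
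\[
E\{\hat G(z)-G(z)\}^2\lesssim\eta^2+\min\{1,(np_S)^{-1}\}\qquad(z\in S).
\]
We use $\hat\tau=\hat G(u+tv)-\hat G(u)$. Since $\pr(U+TV\in S)\le p_S$, the first term has risk $O\{\eta^2+(n\eta^2)^{-1}\}$. For the second term we must bound
\begin{equation}\label{eq:sum}
\sum_S\pr(U\in S)\min\{1,(np_S)^{-1}\},
\end{equation}
which is a version of the covariate-shift measure of Pathak, Ma and Wainwright (2022).

We split $\pr(U\in S)$ according to the speed $|V|$. If $|V|\le2\eta$ and $U\in S$, then $U+TV\in S^{(3)}$. So these speeds contribute $O\{(n\eta^2)^{-1}\}$. The other speeds fall into $O(\log n)$ strata $\Omega=\{a<|V|\le2a\}$ with $2\eta\le a\le2$. Fix a stratum, call $U+\TT V$ the segment of $X$, and put
\[
q_S=\pr(\Omega,\ U\in S),\qquad\nu_S=\pr(\Omega,\ \text{the segment meets }S^{(2)})\ge q_S .
\]
A segment in $\Omega$ that meets $S^{(2)}$ has a piece of length at least $\eta$ inside $S^{(3)}$. By positivity,
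\begin{equation}\label{eq:ps}
p_S\gtrsim\nu_S\,\eta/a .
\end{equation}
The squares with $q_S<\eta^4$ contribute $O(\eta^2)$. Divide the others into $O(\log^2n)$ groups, on each of which $q\le q_S<2q$ and $\nu\le\nu_S<2\nu$ for some $q$ and $\nu$.

Consider a group of $M$ squares. For each $S$ in it, draw one segment from the conditional law given $\Omega$ and $U\in S$. Join two distinct squares $S$ and $S'$ if the segment of $S'$ meets $S^{(2)}$, or the reverse. The expected number of edges is at most $\sum_S\nu_S/q\le2M\nu/q$. Fix a draw with at most this many edges. By Tur\'an's theorem, the graph has an independent set of size at least
\[
M/(1+4\nu/q)\ge Mq/(6\nu).
\]
In this set, the midpoint of each segment is at distance at least $\eta$ from every other segment.

Cover $[-1,1]^2$ by $O(a^{-2})$ boxes of side $a/3$. Two midpoints in the same box are less than $a/2$ apart, and every segment has half-length greater than $a/2$. Within a box, therefore, the distance from a midpoint to a segment equals its distance to the whole line. After rescaling, the midpoints in one box form a $(6\eta/a)$-configuration. By \eqref{eq:cpz},
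\[
Mq/\nu\lesssim a^{-2}(a/\eta)^{3/2+\iota}.
\]
By \eqref{eq:ps}, the contribution of the group to \eqref{eq:sum} is at most
\[
\sum_S\frac{q_S}{np_S}\lesssim\frac{a}{n\eta}\cdot\frac{Mq}{\nu}\lesssim\frac{a^{1/2+\iota}}{n\eta^{5/2+\iota}}\lesssim\frac1{n\eta^{5/2+\iota}} .
\]
Summing over groups and strata gives
\[
E\|\hat\tau-\tau\|^2\lesssim\big(\eta^2+n^{-1}\eta^{-5/2-\iota}\big)(\log n)^3 .
\]
Since $\eta=n^{-2/9}$ and $\iota>0$ is arbitrary, this is $n^{-4/9+o(1)}$.\qed

\end{document}
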